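\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\FvF}{\mathrm{FvF}}
\newcommand{\FvA}{\mathrm{FvA}}
\newcommand{\AvF}{\mathrm{AvF}}
\newcommand{\AvA}{\mathrm{AvA}}
\newcommand{\dX}{\mathsf{d}(X)}

\title{A short proof that friendly is no worse than antagonistic\\ in two-action cumulative subtraction games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a self-interest cumulative subtraction game, two players take turns collecting pebbles from a heap, and each wants as many as possible. An indifferent player is ``friendly'' or ``antagonistic'' according to whether they then maximize or minimize the opponent's share. Bhagat, Kulkarni, Larsson and Murali showed that, for subtraction sets of size two, each player's equilibrium utility is at least as large when both are friendly as when both are antagonistic. We give a short, self-contained proof that needs no analysis of unilateral deviations. With two actions, two antagonistic players receive exactly what they can guarantee against any opponent, and these guarantees are given either by greedy play or by a knapsack formula. The conjectured agreement between antagonistic and zero-sum outcomes for two actions follows at once. An example with seven actions disproves the conjecture that the theorem holds for all subtraction sets.
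\end{abstract}

\section{Introduction}

Fix a finite nonempty set $S\subset\mathbb N=\{1,2,\ldots\}$ of \emph{actions} and a heap of $h\in\mathbb N_0=\mathbb N\cup\{0\}$ pebbles. Alice and Bob move in turn, Alice first. A move consists of choosing an action from $S(h)=\{s\in S: s\le h\}$, where $h$ is the current heap size, and keeping that many pebbles. Play stops at a \emph{terminal} heap, one with $S(h)=\varnothing$. A player's utility is the number of pebbles they have kept.

The zero-sum version of this game was studied by Cohensius, Larsson, Meir and Wahlstedt~\cite{CLMW}. The self-interest version, in which the players maximize their own utilities, is due to Larsson, Meir and Zick~\cite{LMZ}. Backward induction yields a Pure Subgame Perfect Equilibrium (PSPE), but its utilities may depend on how ties are broken. Among the actions that are best for themselves, a \emph{friendly} player picks one that is best for the opponent, and an \emph{antagonistic} player picks one that is worst for the opponent. We write FvF if both players are friendly, and AvA if both are antagonistic.

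\subsection{The symmetric outcomes}

The \emph{outcome} of a heap is the pair of PSPE utilities, with the starting player's listed first. For example, let $S=\{3,5\}$. In both settings the heaps $9$ and $11$ have outcomes $(5,3)$ and $(6,5)$, so from $14$ Alice gets $8$ with either action. Bob gets $5$ if she takes $5$, and $6$ if she takes $3$. Thus the outcome of $14$ is $(8,5)$ in AvA and $(8,6)$ in FvF.

This example is from Bhagat, Kulkarni, Larsson and Murali~\cite{BKLM}. Their main theorem says that, whenever $|S|=2$, neither player gets less in FvF than in AvA. They change one player's tie-breaking rule at a time, and control each change by coupling equilibrium plays on different heaps.

Our proof is direct. We write down two functions, defined without reference to equilibrium, and check that they are both the AvA utilities and amounts that the players can secure against any opponent. No other tie-breaking rule can then give less, and so we need to know nothing about how friendly players actually move.

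\subsection{Outline}

Section~\ref{sec:outcome} defines the outcome function and states the theorem, and Section~\ref{sec:proof} contains the entire proof. Section~\ref{sec:zs} deduces a corollary on two-action zero-sum play. Open problems and related work are in Sections~\ref{sec:open} and~\ref{sec:related}. The Appendix shows that the theorem fails for a set of seven actions.

\section{The general outcome function and the main result}\label{sec:outcome}

We use the notation of~\cite{BKLM}. Let $\tau=\{\FvF,\FvA,\AvF,\AvA\}$, where the first letter gives the rule of the player to move and the last letter that of the opponent. For $X\in\tau$, let $\dX$ be $X$ with these two letters exchanged. The mixed settings play no role in our argument, but including them costs nothing.

\begin{defi}[Outcome]\label{def:outcome}
For $X\in\tau$, the pair $o_X(h)=(o^1_X(h),o^2_X(h))$ is $(0,0)$ if $h$ is terminal. Otherwise, give each $s\in S(h)$ the \emph{value}
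\[
\bigl(s+o^2_{\dX}(h-s),\; o^1_{\dX}(h-s)\bigr).
\]
Among the values with the largest first coordinate, $o_X(h)$ is the one with the largest second coordinate if $X\in\{\FvF,\FvA\}$, and the one with the smallest second coordinate if $X\in\{\AvF,\AvA\}$.
\end{defi}

Pairs are compared coordinatewise. The case $X=\FvF$ of the next statement is \cite[Theorem~3]{BKLM}.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $|S|=2$. Then $o_{\AvA}(h)\le o_X(h)$ for all $h\in\mathbb N_0$ and all $X\in\tau$. In particular, each player's utility in $\FvF$ is at least their utility in $\AvA$.
\end{theorem}

\section{Tight guarantees and a proof of the main result}\label{sec:proof}

Think of $u(h)$ and $v(h)$ as amounts promised to the first and the second player on a heap of size~$h$.

\begin{defi}[Tight Guarantee]\label{def:tight}
A pair of functions $u,v\colon\mathbb N_0\to\mathbb N_0$ is a \emph{tight guarantee} for $S$ if both vanish on terminal heaps and, for every non-terminal $h$,
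\begin{equation}\label{eq:G}
s+v(h-s)\le u(h)\qquad\text{and}\qquad u(h-s)\ge v(h)\qquad\text{for all } s\in S(h),
\end{equation}
with equality in both for at least one $s\in S(h)$. Such an action is called \emph{tight} at $h$.
\end{defi}

So a tight action is at once best for the mover and worst for the opponent.

\begin{lemma}[Guarantees and Outcomes]\label{lem:tight}
If $(u,v)$ is a tight guarantee for $S$, then, for all $h\in\mathbb N_0$ and $X\in\tau$,
\[
o_{\AvA}(h)=(u(h),v(h))\le o_X(h).
\]
\end{lemma}

\begin{proof}
We use induction on $h$; terminal heaps are trivial. Let $t$ be tight at $h$, and let $s$ be the action chosen in the setting $X$. By induction and~\eqref{eq:G},
\begin{align*}
o^1_X(h)&\ge t+o^2_{\dX}(h-t)\ge t+v(h-t)=u(h),\\
o^2_X(h)&=o^1_{\dX}(h-s)\ge u(h-s)\ge v(h).
\end{align*}
In AvA, by induction, each $r\in S(h)$ has the value $(r+v(h-r),u(h-r))$. The action $t$ maximizes the first coordinate and minimizes the second, so $o_{\AvA}(h)=(u(h),v(h))$.
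\end{proof}

It remains to exhibit a tight guarantee for $S=\{s_2,s_1\}$, where $s_2<s_1$. Put $\Delta=s_1-s_2$. As in \cite{BKLM,CLMW}, we separate the \emph{dominant} regime $2s_2\le s_1$ from the \emph{non-dominant} regime $2s_2>s_1$. The \emph{greedy} action at a non-terminal heap $h$ is $\max S(h)$.

\begin{lemma}[Dominance]\label{lem:dom}
Suppose that $2s_2\le s_1$. Let $u(h)$ and $v(h)$ be the totals of the first and the second player when both always play greedily, starting from $h$. Then $(u,v)$ is a tight guarantee.
\end{lemma}

\begin{proof}
By definition, $u$ and $v$ vanish on terminal heaps, and the greedy action gives equality in both parts of~\eqref{eq:G}. This leaves the action $s_2$ at a heap $h\ge s_1$. With $x=h-s_1$, the required inequalities read
\[
v(x+\Delta)\le v(x)+\Delta\qquad\text{and}\qquad u(x+\Delta)\ge u(x).
\]
So it suffices to show that, in greedy play, replacing any heap $x$ by $x+\Delta$ raises each player's total by an amount in $[0,\Delta]$. As long as the smaller heap is at least $s_1$, both plays use $s_1$. Since the claim is symmetric in the players, we may therefore assume that $x<s_1$.

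If $x\ge s_2$, then the two plays open with $s_2$ and $s_1$ respectively, and both reach $x-s_2$. The increases are $\Delta$ and $0$.

If $x<s_2$, then both totals on $x$ are $0$, and only $s_2$ is played on $x+\Delta<s_1$. A player who moves at most once gets at most $s_2\le\Delta$. If a player moves more than once, then the opponent also moves, so the player gets less than $s_1-s_2=\Delta$.
\end{proof}

In the other regime, the idea is that collecting $s$ pebbles uses up $s+s_1$ pebbles of the heap if the opponent answers with $s_1$. Accordingly, a \emph{packing} is a finite, possibly empty, multiset of actions, and its \emph{weight} is obtained by counting $s+s_1$ for each of its members $s$. For $c\in\mathbb N_0$, let $K(c)$ be the largest sum of a packing of weight at most $c$, that is,
\[
K(c)=\max\{\,is_1+js_2 \;:\; i,j\in\mathbb N_0,\ \ 2s_1i+(s_1+s_2)j\le c\,\}.
\]
A packing that attains this maximum is \emph{optimal for $c$}. Clearly $K$ is non-decreasing.

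\begin{lemma}[Non-dominance]\label{lem:nondom}
Suppose that $2s_2>s_1$. Then $u(h)=K(h+s_1)$ and $v(h)=K(h)$ form a tight guarantee.
\end{lemma}

\begin{proof}
A nonempty packing weighs at least $s_1+s_2$, so $u(h)=v(h)=0$ for $h<s_2$. Let $h\ge s_2$. The inequalities~\eqref{eq:G} read
\[
s+K(h-s)\le K(h+s_1)\qquad\text{and}\qquad K(h+s_1-s)\ge K(h).
\]
The second holds because $K$ is non-decreasing, and it is an equality for $s=s_1$. The first follows by adding $s$ to an optimal packing for $h-s$.

To find a tight action, fix an optimal packing $P$ for $h+s_1$. It is nonempty, since $h\ge s_2$. Every $s\in P$ satisfies $s\le h$ and gives equality in the first inequality, because deleting $s$ from $P$ leaves weight at most $h-s$. Hence, if $s_1\in P$, then $s_1$ is tight.

Otherwise $P$ consists of $n\ge1$ copies of $s_2$. By optimality, replacing one of them by $s_1$ would make the packing too heavy, so
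\begin{equation}\label{eq:n}
n(s_1+s_2)\le h+s_1<n(s_1+s_2)+\Delta.
\end{equation}
The hypothesis $2s_2>s_1$ means that $2\Delta<s_1$, and so $h+\Delta<h+s_1-\Delta<n(s_1+s_2)$. An optimal packing for $h+\Delta$ therefore has at most $n-1$ members. Its sum is at most $K(h+s_1)=ns_2$. Thus its weight is at most $ns_2+(n-1)s_1$, which is at most $h$ by~\eqref{eq:n}. Hence $K(h+\Delta)=K(h)$, and $s_2$ is tight.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:dom} or Lemma~\ref{lem:nondom} provides a tight guarantee. Apply Lemma~\ref{lem:tight}.
\end{proof}

The proof also determines the antagonistic outcomes of every two-action game. They are the greedy totals if $2s_2\le s_1$, and otherwise
\[
o_{\AvA}(h)=\bigl(K(h+s_1),\,K(h)\bigr).
\]
For $S=\{3,5\}$ the two actions weigh $8$ and $10$, and we recover $o_{\AvA}(14)=(K(19),K(14))=(8,5)$.

\section{Antagonistic vs.\ zero-sum outcomes}\label{sec:zs}

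The zero-sum outcome of~\cite{CLMW} is given by $o_{\rm zs}(h)=0$ for terminal $h$, and by $o_{\rm zs}(h)=\max_{s\in S(h)}\{s-o_{\rm zs}(h-s)\}$ otherwise. The following statement is \cite[Conjecture~15]{BKLM}.

\begin{corollary}\label{cor:zs}
If $|S|=2$, then $o_{\rm zs}(h)=o^1_{\AvA}(h)-o^2_{\AvA}(h)$ for all $h\in\mathbb N_0$.
\end{corollary}

\begin{proof}
By Section~\ref{sec:proof}, $o_{\AvA}=(u,v)$ is a tight guarantee. Subtracting the inequalities in~\eqref{eq:G} gives $s-(u-v)(h-s)\le (u-v)(h)$ for all $s\in S(h)$, with equality when $s$ is tight. So $u-v$ satisfies the recursion that defines $o_{\rm zs}$.
\end{proof}

\section{Two open problems}\label{sec:open}

By Theorem~\ref{thm:main} and the Appendix, the answer to the first question lies between $3$ and $7$.

\begin{problem}
What is the least size of a set $S$ for which $o_{\AvA}(h)\le o_{\FvF}(h)$ fails for some $h$?
\end{problem}

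Lemma~\ref{lem:tight} and the argument for Corollary~\ref{cor:zs} apply to any set that has a tight guarantee, whatever its size.

\begin{problem}
Which subtraction sets have a tight guarantee?
\end{problem}

\section{Discussion and related work}\label{sec:related}

Theorem~\ref{thm:main} is due to Bhagat, Kulkarni, Larsson and Murali, and theirs is the only earlier proof that we know of. It has five lemmas \cite[Lemmas~5--9]{BKLM}. Three concern equilibrium play: the first player's advantage, sacrifices under dominance, and the effect of a sacrifice on the last move. The other two are four-part inductions that compare FvF and AvA with the mixed settings. Our proof uses none of these, and equilibrium enters only in Lemma~\ref{lem:tight}. Their last two lemmas also assert that, with two actions, a player's utility is unaffected by a change in their own tie-breaking rule. The main theorem does not need this, and we do not reprove it.

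Several of our ingredients have precedents. Cohensius et al.~\cite{CLMW} solved the zero-sum two-action game using the same two regimes. They showed that greedy play is optimal in the dominant regime, and that a profitable sacrifice is optimally met by greedy play. Both \cite{CLMW} and \cite{BKLM} use the observation that $s_2$ from $x$ and $s_1$ from $x+\Delta$ lead to the same heap. Greedy play is shown to be in equilibrium under dominance in \cite[Lemma~6 and Proposition~10]{BKLM}; Lemma~\ref{lem:dom} verifies directly the part of this that we need. A follow-up by Kulkarni and Larsson on antagonistic versus zero-sum play is announced in~\cite{BKLM}. We have not seen it, and it may well contain Corollary~\ref{cor:zs}.

It is classical that an equilibrium pays each player at least their security level. Lemma~\ref{lem:tight} is a backward-induction form of this fact, and asking for play that is both best for oneself and worst for the opponent is in the spirit of Aumann's almost strictly competitive games~\cite{Aumann}. The unbounded knapsack problem also appears in normal-play partizan subtraction games in which one player has a single action; see Duch\^ene, Heinrich, Nowakowski and Parreau~\cite{DHNP}. What we add is the observation that two-action cumulative games have tight guarantees, together with the packing argument of Lemma~\ref{lem:nondom}.

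\section*{Appendix: A counterexample with a larger subtraction set}

It is conjectured in \cite[Conjecture~4]{BKLM} that $o_{\AvA}(h)\le o_{\FvF}(h)$ for every subtraction set and every heap. This is false, so some restriction on $S$ is necessary in Theorem~\ref{thm:main}.

\begin{proposition}
Let $S=\{5,8,40,100,126,200,223\}$. Then
\[
o_{\AvA}(380)=(240,140)\qquad\text{and}\qquad o_{\FvF}(380)=(241,139).
\]
In particular, Bob is strictly worse off in $\FvF$ than in $\AvA$.
\end{proposition}

\begin{proof}
We treat both settings together, putting $\varepsilon=0$ in AvA and $\varepsilon=2$ in FvF. Below $40$, only the actions $5$ and $8$ can be played, and Definition~\ref{def:outcome} gives, in both settings,
\[
\begin{array}{|c|ccccc|}
\hline
h&0,\ldots,4&5,6,7&8,\ldots,12&13,14,15&16,17\\
\hline
o(h)&(0,0)&(5,0)&(8,0)&(8,5)&(8,8)\\
\hline
\end{array}
\]
If $m\in S$, then a player who starts from a heap of size at least $m$ gets at least $m$. This has two consequences. First, $o(80)=(40,40)$, since the action $40$ is legal and every legal action leaves at least $40$. Second, if $m\in S$ and $m\le h<2m$, then no action $s\le h-m$ is chosen at $h$: the opponent would get at least $m$, and the mover at most $h-m<m$.

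In the next table we use this with $m=40$ for $h=54,57$, with $m=100$ for $h=157,180$, and with $m=200$ for $h=380$. All remaining legal actions are listed, and each value comes from an outcome already computed.
\[
\begin{array}{|r|ll|l|}
\hline
h&\multicolumn{2}{c|}{\text{actions and their values}}&o(h)\\
\hline
18&5\colon(10,8)&8\colon(8,8)&(10,8)\\
21&5\colon(13,8)&8\colon(13,8)&(13,8)\\
23&5\colon(13,10)&8\colon(13,8)&(13,\,8+\varepsilon)\\
26&5\colon(13,13)&8\colon(16,10)&(16,10)\\
31&5\colon(15,16)&8\colon(16+\varepsilon,\,13)&(16+\varepsilon,\,13)\\
54&40\colon(45,8)&&(45,8)\\
57&40\colon(48,8)&&(48,8)\\
157&100\colon(108,48)&126\colon(139,\,16+\varepsilon)&(139,\,16+\varepsilon)\\
180&100\colon(140,40)&126\colon(134,45)&(140,40)\\
380&200\colon(240,140)&223\colon(239+\varepsilon,\,139)&\text{see below}\\
\hline
\end{array}
\]
At $380$, Alice strictly prefers $200$ if $\varepsilon=0$, and strictly prefers $223$ if $\varepsilon=2$. This gives the two stated outcomes.
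\end{proof}

\end{document}
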